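# The Cost of Additive Downward Refinement on Minimal $\mathcal{EL}$ Trees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Refinement Operators, Description Logics, EL, Lower Bounds, Inductive Logic Programming

## Abstract

Many tools that learn OWL class expressions search for them with a refinement operator. For the description logic $\mathcal{EL}$, Lehmann and Haase gave a weakly complete operator on minimal trees which, without background knowledge, only adds labels and subtrees. We show that no operator of this kind has polynomial branching. With three concept names, one role name and the empty knowledge base, each of them returns $n^{\Omega(\log n/\log\log n)}$ refinements for some tree of size at most $n$. If every step changes only one top-level conjunct, the best possible bound is $2^{\Theta(n)}$. The restriction to adding is essential: we construct a proper, weakly complete and non-redundant operator on minimal trees that runs in polynomial time, also under concept and role hierarchies.

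## 1. Introduction

Building ontologies by hand is expensive, which has motivated methods that learn concepts from instance data. Many of them start from $\top$ and specialise it with a *downward refinement operator*. The cost of a search step depends on the *branching* of the operator, that is, on the number of refinements it returns.

For $\mathcal{EL}$, Lehmann and Haase (2009) constructed two operators. The operator $\rho^*$ is ideal. The operator $\rho$, which they implemented and found to be fast on real ontologies, is only *weakly complete*: it reaches every concept from $\top$. Two decisions shape $\rho$. It works on *minimal* trees, so that equivalent hypotheses coincide. It is also *additive*: apart from descending in the hierarchies of the knowledge base, it only adds labels and subtrees.

An ideal operator must return all lower neighbours of a concept, and there can be exponentially many (Kriegel, 2018). This argument does not apply to weakly complete operators, which may reach each concept by any route they like. Indeed, if non-minimal trees and improper steps are allowed, adding one label or edge at a time is weakly complete with linear branching. To our knowledge, neither a superpolynomial lower bound for a class of weakly complete operators such as $\rho$ nor a polynomial operator on minimal trees was known.

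We make the following contributions. The first three assume the empty knowledge base, three concept names and one role name.

- The branching of $\rho$ is non-elementary. A tree of size 10 has more than $10^{55000}$ refinements.
- Among weakly complete additive operators on minimal trees that change one top-level conjunct per step, as $\rho$ does, the optimal branching is $2^{\Theta(n)}$.
- Every weakly complete additive operator on minimal trees has branching $n^{\Omega(\log n/\log\log n)}$, however much it adds in one step. This is our main result. It needs no assumption on complexity classes or computability.
- Without additivity, there is a polynomial-time operator on minimal trees that is proper and weakly complete. It reaches each concept along exactly one chain, of polynomial length. This also holds under concept and role hierarchies.

Section 2 fixes notation. Section 3 proves the lower bounds and Section 4 constructs the polynomial operator. We discuss related work in Section 5 and conclude in Section 6. Three lemmas are proved in the appendix.

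## 2. Preliminaries

### 2.1. The $\mathcal{EL}$ Description Logic

Let $N_C$ and $N_R$ be finite sets of concept and role names. An *atom* is a concept name or an expression $\exists r.C$ with $r\in N_R$ and $C$ a concept. A *concept* is a finite conjunction of atoms, called its *conjuncts*. The empty conjunction is $\top$. For a word $u=r_1\dots r_j$ of role names, $\exists u.C$ abbreviates $\exists r_1.\dots\exists r_j.C$. We identify a concept with its tree, in which edges carry role names and nodes carry concept names as *labels*. The size $|C|$ is the number of nodes plus the number of labels.

A knowledge base $\mathcal K$ consists here of acyclic inclusions $A\sqsubseteq B$ and $r\sqsubseteq s$, and so partially orders the names. We write $C\sqsubseteq D$ if $D$ subsumes $C$, and $C\sqsubset D$ if it does so strictly. We use the standard characterisation of subsumption (Lehmann & Haase, 2009, Lemma 2.3):

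- $C\sqsubseteq D$ iff each conjunct of $D$ subsumes some conjunct of $C$;
- $\exists r.C\sqsubseteq\exists s.D$ iff $r\sqsubseteq s$ and $C\sqsubseteq D$;
- concept names are incomparable with existential restrictions.

For $\mathcal K=\emptyset$, this says that $C\sqsubseteq D$ iff there is a root-preserving homomorphism from $D$ to $C$.

A tree is *minimal* if at every node the conjuncts are pairwise incomparable. Dropping redundant conjuncts turns a tree, in polynomial time, into an equivalent minimal tree, which is unique up to isomorphism (Küsters, 2001). The set of minimal trees is $T_{min}$. Concepts are always counted up to equivalence.

### 2.2. Downward Refinement Operators

As in (Lehmann & Haase, 2009), an *operator* is a map $\psi:T_{min}\to\mathcal P(T_{min})$ such that $D\in\psi(C)$ implies $D\sqsubseteq C$. It is *proper* if $D\in\psi(C)$ implies $D\sqsubset C$. It is *weakly complete* if every minimal tree is reached from $\top$ by a chain of refinement steps, and *non-redundant* if no tree is reached by two such chains. Its *branching* is
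$$br_\psi(n):=\max\{|\psi(C)| : C\in T_{min},\ |C|\le n\}.$$

**Definition 2.1** Let $\mathcal K=\emptyset$. A *pruning* of a tree results from deleting any number of labels and subtrees. An operator $\psi$ is *additive* if, whenever $D\in\psi(C)$, the tree $C$ is equivalent to a pruning of $D$. It is *local* if, in addition, this pruning can be chosen to affect at most one conjunct of $D$. □

Since only equivalence is required, an additive operator may also copy a subtree and then extend the copies.

We call $C$ a *parent* of $D$ if $D\in\psi(C)$ and $D\sqsubset C$. If $\psi$ is weakly complete, every $D\neq\top$ has a parent, namely the last tree different from $D$ on a chain to $D$. If $\psi$ is also additive, the parent has size at most $|D|$. Hence, for any set $X\subseteq T_{min}\setminus\{\top\}$ of trees of size at most $n$ that have at most $p$ parents altogether,
$$br_\psi(n)\ge |X|/p. \tag{1}$$

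## 3. Lower Bounds for Additive Operators

Throughout this section, $N_C=\{A_1,A_2,A_3\}$, $N_R=\{r\}$ and $\mathcal K=\emptyset$. Pruning introduces no new names, so the lower bounds of Theorems 3.6 and 3.7 carry over to larger signatures.

### 3.1. The Operator of Lehmann and Haase

In this setting $\rho$ either adds one label or attaches one subtree, so it is local. It is weakly complete (Lehmann & Haase, 2009, Proposition 3.3).

At the root of $\exists r.G$, its attach-subtree operation (their Algorithm 1) examines candidates $H$, beginning with $\top$. If $H$ is incomparable with $G$, it outputs $\exists r.G\sqcap\exists r.H$. If $G\sqsubset H$, all members of $\rho(H)$ become candidates.

**Proposition 3.1** *Let $w_1=4$ and $w_{i+1}=\binom{w_i}{\lfloor w_i/2\rfloor}$. Then $|\rho(\exists r^{i+1}.(A_1\sqcap A_2\sqcap A_3))|\ge w_i$ for all $i\geq 1$.*

**Proof** Let $G_i=\exists r^i.(A_1\sqcap A_2\sqcap A_3)$. We first show that $G_i$ has $w_i$ pairwise incomparable subsumers. For $i=1$, take the three concepts $\exists r.(A_a\sqcap A_b)$ with $a<b$, and $\exists r.A_1\sqcap\exists r.A_2\sqcap\exists r.A_3$. Given such a family for $G_i$, form the conjunction of the atoms $\exists r.H$ over each of its subfamilies of size $\lfloor w_i/2\rfloor$. This gives a family for $G_{i+1}$.

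Let $H$ belong to the family for $G_i$. All trees on a $\rho$-chain from $\top$ to $H$ strictly subsume $G_i$, so $H$ becomes a candidate at the root of $\exists r.G_i$. Hence so does $A_1\sqcap H\in\rho(H)$. This tree is incomparable with $G_i$ and yields an output. Different $H$ yield different outputs. ■

The sequence $w_i$ grows non-elementarily. It begins $4,6,20,184756$, and $w_5>10^{55000}$ belongs to a tree of size 10.

### 3.2. Frames and Keys

We next build trees in which deleting any label makes a large, freely chosen part redundant. They are made from three incomparable kinds of trees, each of which maps into another kind once it loses a label.

Consider the complete ordered binary tree of height $h$, with $k=2^h$ leaves. Number its inner nodes $1,\dots,k-1$ from left to right (in-order). A *colouring* $\chi$ assigns colours from $\{1,2,3\}$ to its nodes so that

- each inner node and its two children have three different colours, and
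- of two sibling leaves, the left one has the smaller colour.

A colouring of height $h\ge1$ is thus determined by its values on the inner nodes, and there are $3\cdot2^{k/2-1}$ colourings.

Fix $L\ge2$. For $x\in\{1,\dots,L-1\}^{k-1}$ we assign concepts to the nodes bottom-up. A leaf of colour $c$ gets $A_c$. An inner node $v$ whose children got $T_0$ and $T_1$ gets
$$\exists r^{x_v}.\big(\exists r^{L-x_v}.T_0\ \sqcap\ \exists r^{L-x_v}.T_1\big).$$
The concept at the root is $T(\chi,x)$. Its *colour* is that of the root, and its *halves* are the concepts at the two children of the root. All its labels are at depth $hL$. Nodes in two colourings *correspond* if the paths leading to them carry the same sequence of colours.

**Lemma 3.2** *Every $T(\chi,x)$ is minimal. For colourings of equal height, $T(\chi,x)\sqsubseteq T(\chi',x')$ iff the two trees have the same colour and $x_v\ge x'_{v'}$ for all corresponding inner nodes $v,v'$. The homomorphism then maps each leaf to the corresponding leaf.*

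We write $D-\Lambda$ for the tree $D$ with a set $\Lambda$ of label occurrences deleted. In $T(\chi,x)$ we identify these with leaves. We say that $\Lambda$ *erases* $x_v$ if all leaves below some child of $v$ belong to $\Lambda$. The number of erased entries is $\varepsilon(\Lambda):=\min(|\Lambda|,k-1)$.

**Lemma 3.3** *Let $D$ have depth $\delta$, with all labels at depth $\delta$. A pruning of $D$ that keeps some label is equivalent to $D-\Lambda$, where $\Lambda$ is the set of labels it loses. Any other pruning is equivalent to $\exists r^j.\top$ for some $j\le\delta$. Up to equivalence, $T(\chi,x)-\Lambda$ does not depend on the entries erased by $\Lambda$.*

**Lemma 3.4** *Let $h\geq 1$. For each leaf $\lambda$ there is a map $f_\lambda$ on the colourings of height $h$ that changes the root colour, is at most $k$-to-one, and satisfies*
$$T(f_\lambda(\chi),x)\sqsubseteq T(\chi,x)-\{\lambda\}\quad\text{whenever }x_1\le\dots\le x_{k-1}.$$

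**Proof** We use induction on $h$. For $h=1$, let $f_\lambda(\chi)$ be the colouring whose root has colour $\chi(\lambda)$. It has a leaf with the remaining label. There are three colourings and $f_\lambda$ fixes none, so it is at most 2-to-one.

Let $h>1$. Suppose the half containing $\lambda$ has colour $a$, the other half has colour $b$, and the root has colour $c$. Apply the inductive map to the half containing $\lambda$ and leave the other unchanged. Call the resulting left and right colourings $\chi_0'$ and $\chi_1'$, and let $x^0$ and $x^1$ be the matching parts of $x$. The halves of $T(\chi,x)-\{\lambda\}$ subsume $T(\chi_0',x^0)$ and $T(\chi_1',x^1)$, respectively.

If the changed half now has colour $c$, let $f_\lambda(\chi)$ consist of $\chi_0'$ and $\chi_1'$. The subsumption follows at once.

Otherwise both halves have colour $b$. Let $f_\lambda(\chi)$ have right half $\chi_1'$, and obtain its left half from $\chi_0'$ by exchanging $b$ and $c$ on all inner nodes. No entry of $x^0$ exceeds an entry of $x^1$, so Lemma 3.2 gives $T(\chi_1',x^1)\sqsubseteq T(\chi_0',x^0)$. Therefore
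$$T(f_\lambda(\chi),x)\sqsubseteq\exists r^L.T(\chi_1',x^1)\sqsubseteq T(\chi,x)-\{\lambda\}.$$

In both cases the new root colour is $a$. From $f_\lambda(\chi)$ and the case that occurred we recover $\chi_0'$ and $\chi_1'$, which leaves at most $k/2$ possibilities for $\chi$. ■

Now fix $h\ge2$ and a threshold $1\le d<L$. For each colour $c$, fix a colouring $\chi_c$ of height $h-1$ with root colour $c$.

- A *frame* is a tree $T(\chi,x)$ of height $h$ with $d\le x_1\le\dots\le x_{k-1}$.
- A *key* is a tree $Z(c,y):=\exists r^L.T(\chi_c,y)$ with $y\in\{1,\dots,d\}^{k/2-1}$.
- A *block* is a conjunction $F\sqcap Z(c,y)$, where $F$ is a frame of colour $c$.

**Lemma 3.5** *Let $F$ be a frame.*

*(a) $F\sqsubseteq Z(c,y)$ iff the colour of $F$ is not $c$.*

*(b) If $F$ has colour $c$ and $\Lambda\neq\emptyset$, then $F\sqsubseteq Z(c,y)-\Lambda$.*

*(c) Blocks are minimal. If two blocks satisfy $F\sqcap Z(c,y)\sqsubseteq F'\sqcap Z(c',y')$, then $F\sqsubseteq F'$, $c=c'$, and $y\ge y'$ componentwise.*

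**Proof** (a) The frame has a half of colour $c$ iff its own colour is not $c$. Its entries are at least $d$ and those of $y$ are at most $d$, so the claim follows from Lemma 3.2.

(b) Let $\lambda\in\Lambda$ and $\bar d=(d,\dots,d)$. By Lemmas 3.4 and 3.2,
$$T(f_\lambda(\chi_c),\bar d)\sqsubseteq T(\chi_c,\bar d)-\{\lambda\}\sqsubseteq T(\chi_c,y)-\Lambda.$$
The first tree does not have colour $c$, so it subsumes a half of $F$.

(c) We cannot have $Z(c,y)\sqsubseteq F'$, since the two halves of $F'$ have different colours and would both map into $T(\chi_c,y)$. With (a), this shows that blocks are minimal. It also forces $F\sqsubseteq F'$, and thus $c=c'$. By (a) we then have $Z(c,y)\sqsubseteq Z(c,y')$, so $y\ge y'$. ■

A key is therefore absorbed by its own frame once it loses a label. If the frame loses a label, the whole block is absorbed by a suitable frame of another colour.

### 3.3. Local Operators

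**Theorem 3.6** *Every weakly complete local operator $\psi$ on $T_{min}$ has $br_\psi(n)\ge2^{\Omega(n)}$. There is a proper, weakly complete, non-redundant local operator with branching $2^{O(n)}$.*

**Proof** Let $L=3$ and $d=2$. By Lemma 3.2 there is, up to equivalence, one frame $F_c$ of each colour $c$. There are $Y=2^{k/2-1}$ keys of each colour. Let $X$ consist of the trees
$$\exists r.(F_1\sqcap Z(1,y^1))\ \sqcap\ \exists r.(F_2\sqcap Z(2,y^2))\ \sqcap\ \exists r.(F_3\sqcap Z(3,y^3)).$$
By Lemma 3.5(c) these are $Y^3$ different minimal trees. They have size $O(k)$.

By locality and Lemma 3.3, a parent results, up to equivalence, from deleting a non-empty set of labels in one block, say of colour $c$. If a label of the frame is deleted, the conjunct becomes redundant by Lemmas 3.4 and 3.5(a). Otherwise the block becomes equivalent to $F_c$ by Lemma 3.5(b). In neither case does the parent depend on $y^c$. There are thus at most $6Y^2$ parents, and (1) gives branching at least $Y/6$.

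For the upper bound, write a minimal tree $D\ne\top$ as $\exists u.G$ with $u$ as long as possible. Delete a smallest conjunct of $G$, or the last edge if $G=\top$. The result is minimal, strictly subsumes $D$, and has size at least $|D|/2$. Declare it the only parent of $D$. This defines an operator with the stated properties, since there are $2^{O(n)}$ trees of size at most $2n$. ■

### 3.4. Arbitrary Additive Operators

A non-local operator can escape the preceding argument: a parent may be pruned in all three frames, so that no block absorbs another. We prevent this by using many blocks with varying frames. Deleting a label from a frame then erases an entry of $x$. We show that a parent containing such damaged blocks loses more choices of intact blocks than it gains choices of damaged ones.

**Theorem 3.7** *Every weakly complete additive operator $\psi$ on $T_{min}$ has $br_\psi(n)\ge n^{\Omega(\log n/\log\log n)}$.*

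**Proof** Let $k=2^h$ be large, and put
$$\kappa=k/2,\quad q=12k^4,\quad M=3\cdot2^{\kappa-1}q^{k-1},\quad N=4M^2,\quad d=M,\quad L=M+kq.$$

*The trees.* Let $\mathcal F$ be the set of frames $T(\chi,x)$ with $M+(v-1)q<x_v\le M+vq$ for all $v$. If two of them are equivalent, corresponding inner nodes have equal entries by Lemma 3.2, and hence equal positions. So different pairs $(\chi,x)$ give inequivalent frames, and $|\mathcal F|=M$.

Let $\mathcal Y\subseteq\{1,\dots,M\}^{\kappa-1}$ be a largest set of vectors with a common sum, and let $Y=|\mathcal Y|$. These vectors are pairwise incomparable. For large $k$,
$$N^2\le M^{\kappa-2}/\kappa\le Y\le M^\kappa\le e^M.$$

Let $X$ be the set of trees $\exists r.B_1\sqcap\dots\sqcap\exists r.B_N$, where the $B_i$ are blocks with frames from $\mathcal F$ and pairwise different key vectors from $\mathcal Y$. By Lemma 3.5(c) they are minimal. A block has size at most $4kL$, so these trees have size at most $1+4kLN\le M^4$. With $W:=(MY)^N/N!$ we have
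$$|X|=M^N\,Y(Y-1)\cdots(Y-N+1)/N!\ \ge\ W/2.$$

*The parents.* By Lemma 3.3, at most $hL+2\le N^2W/Y$ parents have no label. Any other parent is equivalent to the conjunction of the atoms $\exists r.(B_i-\Lambda_i)$ for some member of $X$, where not all $\Lambda_i$ are empty. Dropping redundant conjuncts leaves a non-empty set $\mathcal E$ of at most $N$ pairwise incomparable concepts $B_i-\Lambda_i$, and $\mathcal E$ determines the parent.

Call a member of $\mathcal E$ *intact* if $\Lambda_i=\emptyset$, *damaged* if $\Lambda_i$ contains a label of the frame, and *bare* otherwise. There are $MY$ possible intact members. By Lemma 3.5(b), a bare member is equivalent to its frame, so there are at most $M$ possible bare members. Below we use that, for $V\ge m$, a set with at most $V$ elements has at most $mV^m/m!$ non-empty subsets of size at most $m$.

*Case 1: no member is damaged.* The set $\mathcal E$ cannot consist of $N$ intact members. It therefore consists of between $1$ and $N-1$ intact or bare members, and possibly one further bare member. Since $(1+1/Y)^{N}\le e$, the number of such sets is at most
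$$(M+1)\,N\,\frac{(MY+M)^{N-1}}{(N-1)!}\ \le\ 6N^2W/Y.$$

*Case 2: some member is damaged.* Let
$$\mathcal B=\{F\in\mathcal F: F\sqsubseteq E\text{ for some damaged }E\in\mathcal E\},\qquad\beta=|\mathcal B|.$$
We fix $\mathcal B$ and bound the number of concepts that can occur in $\mathcal E$. Members of $\mathcal E$ are incomparable, so an intact member has its frame outside $\mathcal B$. This leaves $(M-\beta)Y$ possible intact members.

Consider a damaged member
$$E=(T(\chi,x)-\Lambda)\sqcap(Z(c,y)-\Lambda'),$$
and let $\lambda$ be the leftmost leaf in $\Lambda$. Partition $\mathcal F$ into *cells*, where two frames share a cell if they have the same colouring and differ only in entries erased by $\Lambda$. Each cell has $q^{\varepsilon(\Lambda)}$ elements. By Lemma 3.3, the set $\Lambda$ and the cell of $T(\chi,x)$ determine $T(\chi,x)-\Lambda$. They also determine $c$.

For every $T(\chi,x')$ in this cell, Lemma 3.4 gives
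$$T(f_\lambda(\chi),x')\sqsubseteq T(\chi,x')-\Lambda\equiv T(\chi,x)-\Lambda.$$
The frame on the left does not have colour $c$, so by Lemma 3.5(a) it is also subsumed by $Z(c,y)$. It is thus subsumed by $E$ and belongs to $\mathcal B$. In particular, $\beta\ge1$.

Hence the whole cell lies in the preimage of $\mathcal B$ under the map $T(\chi,x)\mapsto T(f_\lambda(\chi),x)$ on $\mathcal F$. This preimage has at most $k\beta$ elements. The number of choices for $\Lambda$ and the cell is therefore at most
$$k\beta\sum_{\Lambda\ne\emptyset}q^{-\varepsilon(\Lambda)}\ \le\ k\beta\Big(\sum_{j\ge1}(k/q)^j+\frac1q\Big)\ \le\ \frac{3k^2\beta}{q}.$$
Given $c$, Lemma 3.3 bounds the number of choices for $Z(c,y)-\Lambda'$ by
$$Y+\sum_{j=1}^{\kappa-1}\kappa^jM^{\kappa-1-j}+1\ \le\ Y+3\kappa M^{\kappa-2}\ \le\ k^2Y.$$
So there are at most $3k^4\beta Y/q=\beta Y/4$ possible damaged members. There are also at most $M\le\beta Y/4$ possible bare members.

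Altogether, $\mathcal E$ is contained in a set that depends only on $\mathcal B$ and has at most $(M-\beta/2)Y\le(M-1/2)Y$ elements. Summing over all $\mathcal B$, the number of sets $\mathcal E$ in this case is at most
$$2^M N\Big(1-\frac1{2M}\Big)^NW\ \le\ Ne^{-M}W\ \le\ NW/Y.$$

*Conclusion.* The trees in $X$ have at most $8N^2W/Y$ parents. By (1),
$$br_\psi(M^4)\ \ge\ \frac{Y}{16N^2}\ \ge\ M^{k/2-7}.$$
Given a large $n$, choose the largest $k=2^h$ with $M^4\le n$. As $\log M=\Theta(k\log k)$, we get $\log M=\Theta(\log n)$ and $k=\Theta(\log n/\log\log n)$. ■

## 4. A Polynomial-Time Operator

We now show that Theorem 3.7 fails without additivity. The signature and the hierarchies in $\mathcal K$ are arbitrary, and $\sigma:=\max(2,|N_C|+|N_R|)$.

The construction distinguishes two kinds of target. If few atoms subsume the target, we can list them and try all ways of joining two of them. If many atoms subsume it, a suitable selection of them can store a description of the target.

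### 4.1. Rank and Width

Let $At(C)$ be the finite set of atoms subsuming $C$, ordered by $\sqsubseteq$. Let $rank(C)=|At(C)|$, and let $width(C)$ be the size of a largest antichain in $At(C)$. If $D\sqsubset C$, then $rank(C)<rank(D)$. Both width and depth are at most the rank.

A set $S$ of atoms is *closed* if $At(a)\subseteq S$ for all $a\in S$. The conjunction $C$ of a finite closed set $S$ satisfies $At(C)=S$.

**Lemma 4.1** *There is an absolute constant $\gamma\ge1$ such that every minimal tree $C\ne\top$ satisfies*
$$\max(|C|,rank(C))\le\gamma\,\sigma^2\,(depth(C)+1)^3\,width(C)^5.$$
*In particular, $|C|\le\gamma\sigma^2(rank(C)+1)^8$.*

Write a minimal atom as $a=\exists u.G$ with $u$ as long as possible, and define $split(a)$ as follows.

- If $G=\top$, remove the last edge of $a$.
- If $G$ is a concept name, take $\exists u.\top$.
- Otherwise take $\exists u.G_1\sqcap\exists u.G_2$, where $G_1$ is the first conjunct of $G$ in lexicographic order and $G_2$ is the rest.

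The tree $split(a)$ is minimal and has size at least $|a|-1$. Each of its conjuncts strictly subsumes $a$.

To undo splits, let $ext(S)$, for a set $S$ of minimal atoms, consist of the minimal forms of

- all $\exists u.A$ and $\exists ur.\top$ with $A\in N_C$ and $r\in N_R$, where $u$ is empty or $\exists u.\top\in S$;
- all $\exists u.(G_1\sqcap G_2)$, where $u$ is non-empty and $\exists u.G_1,\exists u.G_2\in S$.

This set is computable in polynomial time. It contains $a$ whenever $S$ contains the conjuncts of $split(a)$.

**Lemma 4.2** *Given $D$ and $m$, a closed subset of $At(D)$ with $\min(m,rank(D))$ elements can be computed in time polynomial in $|D|+m+\sigma$.*

**Proof** Start with $S=\emptyset$. Repeatedly add a most general element of $(ext(S)\cap At(D))\setminus S$, until this set is empty or $|S|=m$.

If $a$ is a most general element of $At(D)\setminus S$, then the conjuncts of $split(a)$ lie in $S$, so $a\in ext(S)$. Hence the procedure stops early only when $S=At(D)$. For the same reason, each added atom is most general in $At(D)\setminus S$, so $S$ stays closed. The members of $S$ have rank at most $m$, and thus polynomial size by Lemma 4.1. ■

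### 4.2. Definition of the Operator

Fix an injective encoding of minimal trees as binary words, computable and invertible in polynomial time, such that $code(C)$ starts with 1 and has length at most $2\sigma|C|$. Bracket notation with sorted conjuncts gives such an encoding. We also read codes as integers.

Let $bit_j(a)$ be the $j$-th least significant bit of $code(a)$. If the conjuncts of $C$, sorted by code, are $a_1,\dots,a_m$, put
$$word_j(C):=bit_j(a_1)\cdots bit_j(a_m).$$

**Lemma 4.3** *There is an absolute constant $\alpha$ such that the following holds for $R(n):=(\sigma n)^\alpha$. From a minimal tree $D$ with $rank(D)>R(|D|)$ one can compute, in time polynomial in $|D|+\sigma$, a minimal tree $enc(D)$ such that*

- *$D\sqsubseteq enc(D)$ and $rank(enc(D))\le R(|D|)$, and*
- *$word_j(enc(D))=code(D)$ for some $j\le2\sigma|enc(D)|$.*

**Proof** Let $n=|D|\geq 2$ and $R=R(n)$. Compute a closed set $S\subseteq At(D)$ with $|S|=R$. Its members have depth less than $n$. By Lemma 4.1, applied to the conjunction of $S$, a largest antichain in $S$ has size
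$$w\ge\big(R/(\gamma\sigma^2n^3)\big)^{1/5}.$$
Such an antichain can be found in polynomial time by bipartite matching. Let $a_1,\dots,a_w$ be its members, sorted by code.

If $\exists r.G\in S$, then the subsets of an antichain in $At(G)$ give different atoms subsuming $\exists r.G$, so $2^{width(G)}\le R$. By Lemma 4.1, every member of $S$ therefore has a code of length at most
$$\ell:=2\sigma\big(1+\gamma\sigma^2n^3(\log_2R)^5\big).$$
We have $4\sigma n\ell+1\le17\gamma\alpha^5(\sigma n)^9$ and $w\ge\gamma^{-1/5}(\sigma n)^{(\alpha-3)/5}$. Since $\sigma n\ge4$, a sufficiently large absolute constant $\alpha$ ensures $w-1\ge4\sigma n\ell$.

Each pair $a_i,a_{i+1}$ differs in one of at most $\ell$ bit positions. So for some $j$, the sequence $bit_j(a_1),\dots,bit_j(a_w)$ changes its value at least $4\sigma n$ times. It then contains every binary word of length at most $2\sigma n$ as a subsequence.

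Choose atoms that spell $code(D)$ and let $enc(D)$ be their conjunction. It is minimal because they are incomparable, and $At(enc(D))\subseteq S$. Its first conjunct has $j$-th bit 1, which gives the bound on $j$. ■

We break all ties by code, so that $enc$ is a function.

**Definition 4.4** Let $D\ne\top$ be minimal. If $rank(D)>R(|D|)$, put $par(D):=enc(D)$. Otherwise, replace a smallest conjunct $a$ of $D$ by $split(a)$, and let $par(D)$ be the minimal form of the result. Define
$$\pi(C):=\{D\in T_{min}\setminus\{\top\}: par(D)=C\}.\qquad\square$$

**Theorem 4.5** *For any concept and role hierarchies, $\pi$ is a proper, weakly complete and non-redundant operator on $T_{min}$. The set $\pi(C)$ is computable in time polynomial in $|C|+\sigma$. The chain from $\top$ to $D$ has length and total size polynomial in $|D|+\sigma$.*

**Proof** In both cases of the definition we have $D\sqsubset par(D)$ and $rank(par(D))\le R(|D|)$. So $\pi$ is proper. Iterating $par$ strictly decreases the rank, and therefore leads from $D$ to $\top$ in at most $R(|D|)+1$ steps. Read backwards, this is the only chain to $D$. By Lemma 4.1 its members have polynomial size.

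By Lemmas 4.2 and 4.3, $par$ is computable in polynomial time. It thus suffices to compute a superset of $\pi(C)$ and filter it. Let $par(D)=C$.

If $rank(D)>R(|D|)$, then $code(D)$ is one of the words $word_j(C)$ with $j\le2\sigma|C|$. We decode all of them.

Otherwise $D\equiv C\sqcap a$, where $a$ is the conjunct that was split. We claim that $|D|\le2|C|$. If $a$ is the only conjunct of $D$, then $|C|\ge|D|-1$. If there are others, they all survive minimisation, since a conjunct that subsumes a conjunct of $split(a)$ would subsume $a$. The claim then follows because $a$ is smallest.

Consequently $rank(C)\le R(2|C|)$, and Lemma 4.2 with $m=R(2|C|)$ returns $S=At(C)$. This set contains the conjuncts of $split(a)$. Hence $D$ is among the minimal forms of $C\sqcap a'$ with $a'\in ext(S)$. ■

The polynomial has large degree, and the encoding steps are unlikely to guide a heuristic search well. The purpose of $\pi$ is to show that minimality, properness and weak completeness alone do not force superpolynomial cost.

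## 5. Related Work

Refinement operators come from Inductive Logic Programming; see (Nienhuys-Cheng & de Wolf, 1997). Lehmann and Hitzler (2008) determined which of their qualitative properties can be combined in expressive description logics. Lehmann and Haase (2009) proved that ideal operators exist for $\mathcal{EL}$ and measured $\rho$ on random chains of length 8. Our worst-case bounds contradict neither their theorems nor their measurements.

The closest later work is by Kriegel (2018; 2021). He showed that $\mathcal{EL}$ concepts form a graded distributive lattice, that a concept can have exponentially many lower neighbours, and that chains of neighbours can be non-elementarily long. He also noted that a direct recursive enumeration of lower neighbours takes non-elementary time. For $\mathcal K=\emptyset$ our rank is his rank function, and Proposition 3.1 applies the non-elementary growth he found to the attach-subtree operation. Ten Cate et al. (2023) bounded the size of the lower neighbours of a concept of size $n$ by $2n+1$ in their size measure. This gives ideal operators with exponential branching over a fixed signature. They also showed that ideal operators can have chains of at most exponential length. The lower bounds in this line of work concern neighbours and complete operators. Theorems 3.6 and 3.7 require only weak completeness and allow steps between concepts that are far from being neighbours.

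Several general ideas are borrowed. Defining an operator through a parent function is reverse search (Avis & Fukuda, 1996). Grouping antichains by the top-level elements they exclude, as in Case 2 of Theorem 3.7, follows work on Dedekind's problem (Sapozhenko, 1991). Lemma 4.3 resembles coding for memories whose usable cells are unknown to the reader (Kuznetsov & Tsybakov, 1974). The iterated lattices of closed subsets of a $2\times3$ grid, which underlie one step in the proof of Lemma 4.1, are familiar from minuscule posets (Proctor, 1984).

## 6. Conclusions and Future Work

The design of the Lehmann–Haase operator allows its worst-case branching to be reduced from non-elementary to exponential, but not to polynomial. Table 1 summarises the results.

| Weakly complete operators on $T_{min}$ | Lower bound | Upper bound |
|---|---|---|
| $\rho$ | non-elementary | finite |
| best local operator | $2^{\Omega(n)}$ | $2^{O(n)}$ |
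| best additive operator | $n^{\Omega(\log n/\log\log n)}$ | $2^{O(n)}$ |
| best unrestricted operator | – | $n^{O(1)}$ |

*Table 1. Branching with three concept names, one role name and the empty knowledge base.*

The gap for additive operators remains open. We also do not know whether polynomial branching is possible on minimal trees if refinements are merely required not to decrease in size. Finally, our lower bounds do not cover proper operators whose behaviour depends on redundant parts of a non-minimal tree.

## References

Avis, D., & Fukuda, K. (1996). Reverse search for enumeration. *Discrete Applied Mathematics*, *65*, 21–46.

Kriegel, F. (2018). *The distributive, graded lattice of EL concept descriptions and its neighborhood relation (extended version)*. LTCS-Report 18-10, TU Dresden. arXiv:1901.05919.

Kriegel, F. (2021). Navigating the EL subsumption hierarchy. *Proc. of 34th Int. Workshop on Description Logics*.

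Küsters, R. (2001). *Non-standard inferences in description logics*. LNCS 2100. Springer.

Kuznetsov, A. V., & Tsybakov, B. S. (1974). Coding in a memory with defective cells. *Problems of Information Transmission*, *10*.

Lehmann, J., & Haase, C. (2009). Ideal downward refinement in the EL description logic. *Proc. of 19th Int. Conf. on Inductive Logic Programming*, LNCS 5989 (pp. 73–87). Springer.

Lehmann, J., & Hitzler, P. (2008). Foundations of refinement operators for description logics. *Proc. of 17th Int. Conf. on Inductive Logic Programming* (pp. 161–174). Springer.

Nienhuys-Cheng, S.-H., & de Wolf, R. (1997). *Foundations of inductive logic programming*. Springer.

Proctor, R. A. (1984). Bruhat lattices, plane partition generating functions, and minuscule representations. *European Journal of Combinatorics*, *5*, 331–350.

Sapozhenko, A. A. (1991). On the number of antichains in multilevelled ranked posets. *Discrete Mathematics and Applications*, *1*.

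ten Cate, B., Funk, M., Jung, J. C., & Lutz, C. (2023). SAT-based PAC learning of description logic concepts. *Proc. of 32nd Int. Joint Conf. on Artificial Intelligence*. arXiv:2305.08511.

## A. Appendix

### A.1. Omitted Proofs

**Proof of Lemma 3.2** We use induction on the height. For height 0 the trees are concept names and the claim is clear.

For positive height, each tree has exactly two nodes at depth $L$, which carry its halves. Consider a homomorphism from $T(\chi',x')$ to $T(\chi,x)$. By induction, it sends each half to a half of the same colour, the stated inequalities hold inside the halves, and leaves go to corresponding leaves. The root colours therefore agree, and the two nodes at depth $L$ have different images. Their last common ancestor is sent to a common ancestor of these images, which gives the inequality at the root.

Conversely, if the inequality holds at the root, homomorphisms between equally coloured halves extend to the whole trees. Minimality follows because halves of different colours are incomparable. ■

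**Proof of Lemma 3.3** Suppose the pruning $P$ keeps some label. Let $U$ be the union of the paths from the root to the kept labels, together with these labels. Then $D-\Lambda\sqsubseteq P\sqsubseteq U$.

Each subtree of $D-\Lambda$ hanging off a node of $U$ has no labels and ends at depth at most $\delta$. As there is only one role name, it maps into a path of $U$ from that node to depth $\delta$. Hence $U\sqsubseteq D-\Lambda$, and the three trees are equivalent. A tree without labels is equivalent to its longest path.

For $D=T(\chi,x)$, the tree $U$ does not depend on the erased entries. If all labels are deleted, $T(\chi,x)-\Lambda\equiv\exists r^{hL}.\top$. ■

**Proof of Lemma 4.1** Put $\mu(C)=\max(|C|,rank(C))$ and $\delta=depth(C)+1$. We use two embeddings. Let $\exists r.G$ be a conjunct of a concept $H$. First, $a\mapsto\exists r.a$ embeds $At(G)$ into $At(H)$. Second:

> (∗) For any $Q\subseteq At(G)$, the upward closed subsets of $Q$, ordered by reverse inclusion, embed into $At(H)$. A subset with conjunction $G'$ is sent to $\exists r.G'$.

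Call $H$ *narrow* if each element of $At(H)$ is incomparable with at most one other. Subsumers and subtrees of a narrow tree are narrow.

*Step 1: a narrow minimal tree $H$ of depth less than $\delta$ has $\mu(H)\le4\sigma^2\delta^3$.*

Each node of $H$ has at most two conjuncts. Call a node *branching* if it has two. We show that there is at most one branching node.

Let the topmost one carry $a\sqcap b$, and suppose that $a$ or $b$ contains another. Choose one of least depth, say $a=\exists u.(p\sqcap p')$. Since $b$ is incomparable with $a$, narrowness makes it comparable with $\exists u.p$. We cannot have $\exists u.p\sqsubseteq b$, as this gives $a\sqsubseteq b$. So $b\sqsubseteq\exists u.p$, and likewise $b\sqsubseteq\exists u.p'$. By the choice of $u$, the tree $b$ has only one node at depth $|u|$. Hence $b\sqsubseteq a$, a contradiction.

It follows that $|H|\le2\delta+1$. It also follows that every atom in $At(H)$ is either a path, or is determined by two paths in $At(H)$ and a branching depth.

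Give each name as weight the number of names subsuming it, and give a path the total weight of the names along it. This is a number between $1$ and $\sigma\delta$, and it decreases under strict generalisation. Paths of equal weight are thus incomparable, so $At(H)$ contains at most $2\sigma\delta$ paths. Therefore
$$rank(H)\le2\sigma\delta+\binom{2\sigma\delta}{2}\delta\le4\sigma^2\delta^3.$$

*Step 2: if the subtree at some node is not narrow, then the subtree six levels higher has width at least 4.*

Write $\mathbf m$ for a chain of $m$ elements, $+$ for disjoint union and $\times$ for the product order. Let $a$ be incomparable with two different atoms $b$ and $c$, named so that $b\not\sqsubseteq c$. We apply (∗) six times.

1. The sets $\emptyset,\{b\},\{b,c\}$, each with or without $a$, are upward closed in $\{a,b,c\}$. They form $\mathbf2\times\mathbf3$.
2. The closed subsets of $\mathbf2\times\mathbf3$ correspond to the pairs $(i,j)$ with $3\ge i\ge j\ge0$, compared componentwise. The pair $(3,0)$ and the chain $(1,1),(2,1),(2,2)$ form $\mathbf1+\mathbf3$.
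3. The closed subsets of $\mathbf1+\mathbf3$ form $\mathbf2\times\mathbf4$, which contains $\mathbf2+\mathbf2$.
4. The closed subsets of $\mathbf2+\mathbf2$ form $\mathbf3\times\mathbf3$, which contains an antichain of size 3.
5. The subsets of this antichain form $\mathbf2\times\mathbf2\times\mathbf2$.
6. This cube has four closed subsets of size 4, and they form an antichain.

*Step 3: the general bound.*

Let $H$ be minimal and not narrow, with width $w\ge2$. Let $m$ be the maximum of $\mu(G)$ over its conjuncts $\exists r.G$, or $0$ if there are none.

A chain in $At(H)$ lies above a single conjunct of $H$. Each of its steps strictly generalises a concept name, the leading role name, or the concept below that role. So it has at most $\sigma+m$ elements, and Dilworth's theorem gives $rank(H)\le w(\sigma+m)$. Since $H$ has at most $w$ conjuncts, the same bound holds for $|H|$. Thus
$$\mu(H)+2\sigma\le w\,(m+2\sigma).$$

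If $C$ is narrow, Step 1 suffices. Otherwise, apply this inequality to $C$ and descend to a child attaining $m$. Continue until a narrow subtree is reached or no child is left. Let $w_0\ge w_1\ge\dots\ge w_j$ be the widths of the non-narrow trees encountered.

By Step 2, at most six of these widths are less than 4. If $w_{i+1}\ge4$, then (∗), applied to an antichain, gives $w_i\ge\binom{w_{i+1}}2\ge w_{i+1}^{5/4}$. Hence
$$w_0w_1\cdots w_j\le3^6\,w_0^{\,1+4/5+(4/5)^2+\cdots}=3^6w_0^5.$$
Together with Step 1, this gives $\mu(C)\le3^6w_0^5\,(4\sigma^2\delta^3+2\sigma)$. So $\gamma=6\cdot3^6$ suffices. ■
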